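\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xa}{\mathcal{X}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}
\title{Central matrix moments beyond centered normal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a random vector, $\Xa=XX'$ and $P=\EE(\Xa)$. For centered Gaussian vectors, Bishop and Del Moral proved that $\EE[(\Xa-P)^n]\le\EE(\Xa^n)-P^n$ in the Loewner order, and they asked about more general Wishart matrices. We study the best dimension-free constant $C$ in the weaker estimate $\EE[(\Xa-P)^n]\le C\,\EE(\Xa^n)$. Over Gaussian vectors with arbitrary mean, it converges to $(2+\sqrt5)e^{-\sqrt5/2}=1.3848\ldots$ as $n\to\infty$. Over log-concave vectors, it is asymptotic to $4n/e$. Examples in the plane match both upper bounds. For non central Wishart matrices of unrestricted dimension and degrees of freedom, the estimate holds with $C=1$ when $n\le3$, and with no finite constant when $n\ge4$. For sums of two independent central Wishart matrices with different covariances, no finite constant exists for any $n\ge3$.
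\end{abstract}

\section{Introduction}

For symmetric $(r\times r)$-matrices, write $A\le B$ when $B-A$ is positive semi-definite. Given a random column vector $X\in\RR^r$ with moments of all orders, we put $\Xa:=XX'$ and $P:=\EE(\Xa)$. When $X$ is a centered Gaussian vector, Bishop and Del Moral \cite{BD} proved that
\begin{equation}\label{BD}
\EE\left[(\Xa-P)^n\right]\le\EE(\Xa^n)-P^n\qquad\mbox{for every }n\ge1 .
\end{equation}
The raw moment $\EE(\Xa^n)=\EE(|X|^{2n-2}XX')$ is a simple object. The central moment is a signed sum of non commutative words, and it is the one required by the matrix Bernstein inequality \cite[Theorem 6.2]{Tropp}.

For $n=2$, formula (\ref{BD}) is an identity for every law. For $n\ge2$, the trace of the central moment is at most that of the raw moment, again for every law \cite{Ricard}. One might therefore expect (\ref{BD}), at least without the term $-P^n$, to hold widely. Its extension to more general Wishart matrices is left open in \cite{BD}.

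We show that a non zero mean is enough to break even this weaker estimate. We then find the asymptotically best constants that restore it for Gaussian and for log-concave vectors, and the exact order at which it is lost for non central Wishart matrices.

\subsection{Statement of the main results}

Let $C_n^{G}$ be the least constant $C\ge 0$ such that
\begin{equation}\label{weak}
\EE\left[(\Xa-P)^n\right]\le C~\EE(\Xa^n)
\end{equation}
for all Gaussian vectors $X$, of any dimension, mean and covariance. Define $C_n^{L}$ in the same way over all log-concave vectors, centered or not. We write $|A|=(A^2)^{1/2}$ for a symmetric matrix $A$, and we set
$$
\kappa:=(2+\sqrt5)\,e^{-\sqrt5/2}=1.3848\ldots
$$

\begin{theo}\label{theo-1}
We have $\lim_{n\to\infty}C_n^G=\kappa$. Moreover, there is a universal constant $c$ such that, for every Gaussian vector and every $n\ge2$,
\begin{equation}\label{up-G}
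\EE\left(|\Xa-P|^n\right)\le\left(\kappa+c\,n^{-1/4}\right)\EE(\Xa^n).
\end{equation}
\end{theo}

Section~\ref{sec-G} contains the proof. The full estimate (\ref{BD}) fails for some non centered Gaussian vector at every order $n\ge3$; see Proposition~\ref{prop-small}.

\begin{theo}\label{theo-2}
We have $\lim_{n\to\infty}C_n^L/n=4/e$. Moreover, there is a universal constant $c$ such that, for every log-concave vector and every $n\ge2$,
\begin{equation}\label{up-L}
\EE\left(|\Xa-P|^n\right)\le\left(\frac{4n}{e}+c\sqrt n\right)\EE(\Xa^n).
\end{equation}
Over origin-symmetric log-concave vectors in $\RR^2$, the best constant in (\ref{weak}) is still of order $n$.
\end{theo}

This is proved in Section~\ref{sec-L}, with the symmetric example in the appendix. In both theorems the lower bounds come from vectors in $\RR^2$ whose laws depend on $n$.

A non central Wishart matrix is a sum $Y=\sum_{1\le i\le N}X_iX_i'$, where the $X_i$ are independent Gaussian vectors with a common covariance and arbitrary means. It is central when the means vanish. Consider the estimate
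\begin{equation}\label{weak-Y}
\EE\left[(Y-\EE Y)^n\right]\le C~\EE(Y^n).
\end{equation}

\begin{theo}\label{theo-3}
\begin{enumerate}
\item[(i)] For $n\le3$, every non central Wishart matrix satisfies (\ref{weak-Y}) with $C=1$.
\item[(ii)] For every $n\ge4$ and $C<\infty$, some non central Wishart matrix violates (\ref{weak-Y}).
\item[(iii)] For every $n\ge3$ and $C<\infty$, some sum of two independent central Wishart matrices with different covariances violates (\ref{weak-Y}).
\end{enumerate}
In (ii) and (iii), the dimension and the degrees of freedom depend on $n$ and $C$.
\end{theo}

The proof occupies Section~\ref{sec-W}. The threshold in (iii) is also exact, since (\ref{weak-Y}) holds with $C=1$ for $n\le2$ and every random $Y\ge0$.

\subsection{Some notation}

Until Section~\ref{sec-W}, we fix $n\ge3$ and a test vector $v\ne0$, and we put
$$
k:=n-1,\qquad y:=\langle X,v\rangle,\qquad D:=\Xa-P,\qquad T:=\tr(P).
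$$
Thus $v'\Xa^nv=|X|^{2k}y^2$ and $v'Pv=\EE(y^2)$. The positive and negative parts of $D$ are $D_\pm\ge0$, so that $D^n\le|D|^n=D_+^n+D_-^n$. We use the tilted expectation and norms
$$
\EE_k(\phi):=\frac{\EE(|X|^{2k}\phi)}{\EE(|X|^{2k})},\qquad \|\phi\|_p:=\EE_k(|\phi|^p)^{1/p}.
$$
The letter $c$ denotes a positive universal constant that may change from line to line. Constants in $O(\cdot)$ are universal unless stated otherwise.

Linear maps and convolutions preserve log-concavity \cite{Prekopa}. In proving (\ref{up-G}) and (\ref{up-L}), we may append a zero coordinate to $X$, add a small independent Gaussian noise, and pass to the limit. We therefore assume in those proofs that $r\ge2$ and that $X$ has a density. By the same continuity, our degenerate examples can be perturbed into non degenerate ones.

\section{Some preliminary results}

\subsection{The positive and negative parts}

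\begin{lem}\label{lem-pos}
If $D_+\ne0$, there is a vector $z$ with $u:=z'Pz<1$ such that
\begin{equation}\label{Psi}
v'D_+^nv=|X|^{2k}\,\Psi^2\quad\mbox{with}\quad\Psi:=w\,(1-u)^{(k-1)/2}\,|y-z'Pv|,
\end{equation}
where $w:=(1+\eta^2)^{-k/2}$ and $\eta:=|X|\,\big|z-X/|X|^2\big|$.
\end{lem}

\begin{proof}
Since $D\le XX'$, there is exactly one positive eigenvalue $\tau$. Let $e$ be a corresponding unit eigenvector. Then $\tau=\langle X,e\rangle^2-e'Pe$, so we may define $z:=e/\langle X,e\rangle$. We get
$$
\tau=|z|^{-2}(1-u),\qquad \tau^2\langle e,v\rangle^2=\langle De,v\rangle^2=|z|^{-2}(y-z'Pv)^2 .
$$
Finally $v'D_+^nv=\tau^n\langle e,v\rangle^2$, and $\langle z,X\rangle=1$ gives $|X|^2|z|^2=1+\eta^2$.
\end{proof}

Set $R:=w\sqrt{u(1-u)^{k-1}}$, with the convention $\Psi=R=0$ when $D_+=0$. The Cauchy--Schwarz inequality and maximization over $u$ give
\begin{equation}\label{crude}
\Psi\le|y|+R\sqrt{v'Pv},\qquad R^2\le\frac1k\left(1-\frac1k\right)^{k-1}\le\frac1{2k}.
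\end{equation}
Expanding $(1+\eta^2)^k$ also gives
\begin{equation}\label{w}
w\sqrt k\,\eta\le1,\qquad w\,k\,\eta^2\le2 .
\end{equation}

We use two known facts \cite{CW}. Let $X$ be log-concave, $f$ a polynomial of degree at most $4$, and $\ell$ an affine function with $\ell(X)$ not almost surely zero. For $p\ge1$ and $\epsilon>0$,
\begin{equation}\label{CW}
\EE(|f(X)|^p)^{1/p}\le c_p\,\EE|f(X)|,\qquad
\PP\left(\ell(X)^2\le\epsilon^2\,\EE[\ell(X)^2]\right)\le c\,\epsilon ,
\end{equation}
where $c_p$ depends only on $p$. For $W=f(X)-\EE f(X)$ we have $\EE|W|=2\EE(W_+)\le2[\EE(W^2)\,\PP(W\ge0)]^{1/2}$. Hence, for a universal $c_0>0$,
\begin{equation}\label{above}
\PP\left(f(X)\ge\EE f(X)\right)\ge c_0 .
\end{equation}

\begin{lem}\label{lem-neg}
For every log-concave $X$ we have
$$
T^kP\le c~\EE(\Xa^n)\qquad\mbox{and}\qquad\EE(D_-^n)\le c\,n^{-1/4}~\EE(\Xa^n).
$$
\end{lem}

\begin{proof}
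By (\ref{CW}) and (\ref{above}), for a small universal $\epsilon$ the event $\{|X|^2\ge T,\ y^2\ge\epsilon^2v'Pv\}$ has probability at least $c_0/2$. This gives the first estimate.

Let $\nu\le T$ be the largest eigenvalue of $D_-$, and let $\Pi$ be the projection on its range. Since $\Pi XX'\Pi\le\Pi P\Pi$, we have $|\Pi X|^2\le T$. Therefore
\begin{equation}\label{neg}
v'D_-^nv\le\nu^{n-2}\,|y\,\Pi X-\Pi Pv|^2\le2T\nu^{n-2}(y^2+v'Pv).
\end{equation}

We claim that $\PP(\nu\ge(1-\delta)T)\le c\sqrt\delta$. We may assume $\delta\le1/4$. Let $\lambda$ be the largest eigenvalue of $P$, with unit eigenvector $e_1$. The event is empty unless $T-\lambda\le\delta T$, which we also assume. On the event, some unit vector $e$ satisfies $e'Pe-\langle X,e\rangle^2\ge(1-\delta)T$. Since $e'Pe\le\lambda\langle e,e_1\rangle^2+T-\lambda$, this forces
$$
\langle X,e\rangle^2\le\delta T\qquad\mbox{and}\qquad\langle e,e_1\rangle^2\ge1-2\delta .
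$$
Let $X^\perp$ be the component of $X$ orthogonal to $e_1$. It follows that either $|X^\perp|^2>T$ or $|\langle X,e_1\rangle|\le4\sqrt{\delta T}$. The first alternative has probability at most $\delta$, because $\EE|X^\perp|^2=T-\lambda$. The second has probability at most $c\sqrt\delta$ by (\ref{CW}). This proves the claim.

Integrating the claim gives $\EE[(\nu/T)^{2n-4}]\le c\,n^{-1/2}$. By (\ref{neg}), Cauchy--Schwarz and (\ref{CW}), we obtain $\EE(v'D_-^nv)\le c\,n^{-1/4}T^k\,v'Pv$. It remains to apply the first estimate.
\end{proof}

\subsection{A family of planar models}\label{sec-planar}

Let $(x,y)$ be a pair of real random variables, and set $\alpha:=\EE(x^2)$ and $\gamma:=\EE(xy)$. Take $X=(x,\epsilon y)'$ and $v=(0,1/\epsilon)'$, so that $\langle X,v\rangle=y$. Write $v'D^nv=(Dv)'D^{n-2}(Dv)$, and likewise for $P$. As $\epsilon\to0$, we obtain
\begin{equation}\label{planar}
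\begin{gathered}
v'\EE(D^n)v\to\EE\left[(xy-\gamma)^2(x^2-\alpha)^{n-2}\right],\\
v'\EE(\Xa^n)v\to\EE(x^{2k}y^2),\qquad v'P^nv\to\gamma^2\alpha^{n-2}.
\end{gathered}
\end{equation}
Thus any constant for which (\ref{weak}) holds for all these vectors is at least
\begin{equation}\label{ratio}
\Ra_n(x,y):=\frac{\EE\left[x^{2k}\,(y-\gamma/x)^2\,(1-\alpha/x^2)^{n-2}\right]}{\EE(x^{2k}y^2)} .
\end{equation}

\begin{prop}\label{prop-small}
For every $n\ge3$, some Gaussian vector in $\RR^2$ violates (\ref{BD}).
\end{prop}

\begin{proof}
Let $g$ be standard normal, $b=2k-1$, $x=1+\sigma g$ and $y=1-b\sigma g$. For fixed $n$ and $\sigma\to0$, the three limits in (\ref{planar}) equal, up to $O_n(\sigma^3)$,
$$
0,\qquad1+\sigma^2\left[k(2k-1)-4kb+b^2\right],\qquad1+\sigma^2\left[k-1-2b\right].
$$
The second minus the other two is $-2k(k-1)\sigma^2+O_n(\sigma^3)$, which is negative for small $\sigma$.
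\end{proof}

\subsection{Comparisons with existing literature}

The closest work is \cite{BD}, where (\ref{BD}) is derived from a non commutative binomial formula. It improves the estimate $\EE[(\Xa-P)^n]\le\EE(\Xa^n)+P^n$ stated by Zhu \cite{Zhu} for centered Gaussian vectors. Section~\ref{sec-G-low} shows that Zhu's form also fails for large $n$ once a mean is allowed.

The monograph \cite{BDN} develops matrix moment formulae for central Wishart matrices with many degrees of freedom. For these matrices, the analogue of (\ref{BD}) can be read off Isserlis' formula. Each pairing contributes a non negative multiple of a power of the covariance. Centering deletes the pairings that join the two factors of one copy of $Y$, and one of these contributes $(\EE Y)^n$. We claim no novelty for this remark, but it explains why non zero means and unequal covariances are the cases to examine. Exact moment formulae for the non central law are given by Letac and Massam \cite{LM}. We know of no earlier Loewner comparison between its central and raw moments.

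Ricard \cite{Ricard} proved that centering contracts the non commutative $L_p$-norm of positive elements for $p\ge2$. The failures constructed here are therefore invisible to the trace.

Our tools are classical. We use the polynomial inequalities (\ref{CW}), Gaussian integration by parts in the manner of the Cram\'er--Rao bound, and the representation of an even power of the Euclidean norm as a Gaussian average. The two sample example in Section~\ref{sec-W} is modelled on the familiar failure of operator monotonicity for powers larger than one. We do not determine whether $C_n^G\le\kappa$ at every finite $n$.

\section{Non centered normal variables}\label{sec-G}

\subsection{An extremal sequence}\label{sec-G-low}

We first show that $\liminf C_n^G\ge\kappa$. Let $x$ be normal with variance $1$ and mean $\mu:=(\sqrt5-1)^{1/2}$, so that $\alpha=\sqrt5$. Let $x_n\sim\sqrt{2k}$ be the positive root of $x_n(x_n-\mu)=2k$, and put
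$$
y:=x-x_n+\delta,\qquad\delta:=\mu/(1+\sqrt5).
$$

The tilted density of $x$ is proportional to $\pi(x)=x^{2k}e^{-(x-\mu)^2/2}$. On $(0,\infty)$ it is maximal at $x_n$, and $(\log\pi)''=-1-2k/x^2$. Hence $\pi(x_n+s)/\pi(x_n)$ is at most $e^{-s^2/2}$ for $s>-x_n$, and it converges to $e^{-s^2}$. Since $\pi(-x)=e^{-2\mu x}\pi(x)$, the negative half line contributes $O(x_n^2e^{-2\mu x_n})$ to $\int(1+y^2)\,\pi/\pi(x_n)$. So the tilted second moment of $y$ tends to $\delta^2+1/2$.

We have $\gamma=\alpha-\mu(x_n-\delta)$. At $x=x_n+s$ it follows that
$$
y-\gamma/x\to s+\delta+\mu\qquad\mbox{and}\qquad(1-\alpha/x^2)^{n-2}\to e^{-\alpha/2}.
$$
The set $\{x^2<\alpha\}$ contributes $O(n\alpha^n)$ to the numerator of (\ref{ratio}), which is negligible beside $\EE(x^{2k})\ge(2k-1)!!$. Elsewhere the integrand is non negative, and Fatou's lemma gives
$$
\liminf_{n\to\infty}\Ra_n(x,y)\ge e^{-\sqrt5/2}~\frac{(\delta+\mu)^2+1/2}{\delta^2+1/2}=\kappa .
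$$
Here we used $\delta^2=(\sqrt5-2)/2$ and $(\delta+\mu)^2=(\sqrt5+2)/2$. The third limit in (\ref{planar}) is also $O(n\alpha^n)$, so adding $P^n$ to the right side of (\ref{weak}) would not lower this bound.

\subsection{Tilted Gaussian measures}

Let $X$ have mean $m$ and invertible covariance $\Sigma$, so that $P=\Sigma+mm'$. Normalize $v'\Sigma v=1$, and set
$$
g:=\langle X-m,v\rangle,\qquad t:=\langle m,v\rangle,\qquad h:=\Sigma v .
$$
Then $y=g+t$ and $Pv=h+tm$. Let $\partial$ denote differentiation in $X$ along $h$, so that $\partial g=\partial y=1$. We introduce
$$
p_0:=\sqrt k\,\frac{\langle X,h\rangle}{|X|^2},\qquad q_0:=\sqrt k\,\frac{\langle X,m\rangle}{|X|^2},\qquad H:=\sqrt k\,\frac{|h|}{|X|},\qquad\rho:=\frac{|m|}{|X|},
$$
and the score $\xi:=g-2\sqrt k\,p_0$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
\EE_k(\xi\phi)=\EE_k(\partial\phi)
\end{equation}
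whenever $|X|^{2k}\phi$ extends to a $C^1$ function of $X$ that has polynomial growth together with its gradient. This holds in every use below, because $k\ge2$. Direct differentiation and the bound $|p_0|\le H$ give
\begin{equation}\label{deriv}
\partial\xi=1-2H^2+4p_0^2\le1+2p_0^2,\qquad|\partial p_0|\le H^2/\sqrt k,\qquad|\partial q_0|\le\rho H .
\end{equation}
Finally, set $\Delta:=(|2m-X|^2/|X|^2-1)_+$. Expanding the square shows that
\begin{equation}\label{rho}
\rho^2\le q_0/\sqrt k+\Delta .
\end{equation}

\begin{lem}\label{lem-tilt}
For $k\ge4$ we have
$$
\|g\|_2^2\le2k+1,\qquad\|p_0\|_2\le1,\qquad\|\xi\|_2^2\le3,\qquad\|y\|_2^2\ge1/3,
$$
and
$$
\|g\|_6=O(\sqrt k),\qquad\|H\|_6=O(1),\qquad\|\Delta^{1/2}\|_6=O(k^{-1/2}).
$$
\end{lem}

\begin{proof}
The vector $X-gh$ is independent of $g$. Given this vector, $|X|^{2k}=(a_0+a_1g+a_2g^2)^k$ with $a_0,a_2\ge0$. The even powers of $g$ in this polynomial have non negative coefficients, since they involve only even powers of $a_1$. Comparing Gaussian moments term by term gives
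$$
\EE_k(g^{2j})\le(2k+1)(2k+3)\cdots(2k+2j-1).
$$

By (\ref{ibp}) and (\ref{deriv}), we have $\EE_k(\xi g)=\EE_k(\xi y)=1$ and $\EE_k(\xi^2)\le1+2\EE_k(p_0^2)$. Hence
$$
4k\,\EE_k(p_0^2)=\EE_k[(g-\xi)^2]\le2k+2\,\EE_k(p_0^2).
$$
This yields $\EE_k(p_0^2)\le1$ and $\EE_k(\xi^2)\le3$. Cauchy--Schwarz then gives $\EE_k(y^2)\ge1/3$.

Since $\EE_k(\partial\xi)=\EE_k(\xi^2)\ge0$, we also have $2\EE_k(H^2)\le5$. The argument applies at every order $j\ge2$, and says that $2j|h|^2\,\EE(|X|^{2j-2})\le5\,\EE(|X|^{2j})$. Using it for $j=k,k-1,k-2$ bounds $\|H\|_6$.

The vectors $X$ and $2m-X$ have the same law, so $\EE_k[(1+\Delta)^k]\le2$. In particular, $\binom k3\EE_k(\Delta^3)\le1$.
\end{proof}

The constant $\kappa$ enters through the following inequality, which is proved in the appendix.

\begin{lem}\label{lem-scalar}
If $\beta^2\le2$, $q\in\RR$ and $\omega=\exp(-\beta^2/4-q^2)$, then $(\kappa-\omega)^2\ge2\kappa\,\omega\,\beta^2q^2$.
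\end{lem}

\subsection{A matching upper bound}

We now prove (\ref{up-G}). First let $X$ be any log-concave vector. For bounded $n$, (\ref{CW}) bounds $\EE(|X|^{2k})$ by a constant multiple of $T^k$. By (\ref{crude}) and Lemma~\ref{lem-neg}, $\EE(|D|^n)$ is then at most a constant multiple of $\EE(\Xa^n)$. We may thus assume, here and in Section~\ref{sec-L}, that $k$ exceeds a universal constant.

Return to the Gaussian case. By (\ref{Psi}) and Lemma~\ref{lem-neg}, it is enough to prove
\begin{equation}\label{goal}
\|\Psi\|_2^2\le\left(\kappa+O(k^{-1/4})\right)\|y\|_2^2 .
\end{equation}

\paragraph{Step 1: reduction to $\|y\|_2\le10$.}
We have $v'Pv=1+t^2$ and $|t|\le\|y\|_2+\sqrt{2k+1}$. If $\|y\|_2\ge10$, then (\ref{crude}) gives $\|\Psi\|_2\le(1.1+O(k^{-1/2}))\|y\|_2$. This suffices because $1.21<\kappa$.

Assume from now on that $\|y\|_2\le10$. Then $\|y\|_6\le|t|+\|g\|_6=O(\sqrt k)$, and
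\begin{equation}\label{y3}
\|y\|_3\le\|y\|_2^{1/2}\|y\|_6^{1/2}=O(k^{1/4}).
\end{equation}
Let $\beta$ be the point of $[-\sqrt2,\sqrt2]$ nearest to $-t/\sqrt k$. The distance between them is $O(k^{-1/2})$. Since $2\sqrt k\,p_0=y-\xi-t$, we get
\begin{equation}\label{p0}
\|p_0-\beta/2\|_2=O(k^{-1/2}).
\end{equation}

\paragraph{Step 2: removing the eigenvector.}
For a given value of $y$, let
$$
F(p,q):=e^{-(p^2+q^2)/2}\,(y+\beta q).
$$
Suppose $D_+\ne0$, and put $p:=\sqrt k\langle z,h\rangle$ and $q:=\sqrt k\langle z,m\rangle$. By Cauchy--Schwarz, $z'\Sigma z\ge\langle z,h\rangle^2$. Therefore
$$
u\ge(p^2+q^2)/k\qquad\mbox{and}\qquad y-z'Pv=y-(p+tq)/\sqrt k .
$$
We also have $\sup_{s\ge0}(1+s)\,|e^{-(1-1/k)s^2/2}-e^{-s^2/2}|=O(1/k)$. So (\ref{Psi}) gives
$$
\Psi\le w\,|F(p,q)|+c\,k^{-1/2}(1+|y|).
$$

The definition of $\eta$ gives $|p-p_0|\le\eta H$ and $|q-q_0|\le\sqrt k\,\eta\rho$. Let $(\tilde p,\tilde q)$ lie on the segment joining $(p_0,q_0)$ to $(p,q)$. By (\ref{rho}), we have $\rho^2\le|\tilde q|/\sqrt k+\eta\rho+\Delta$, whence
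$$
\rho\le\eta+|\tilde q|^{1/2}k^{-1/4}+\Delta^{1/2}.
$$
Moreover $(1+|\tilde q|^{1/2})\,|\nabla F(\tilde p,\tilde q)|\le c\,(1+|y|)$. The mean value theorem now yields
$$
|F(p,q)-F(p_0,q_0)|\le c\,(1+|y|)\,\sqrt k\,\eta\,(\eta+\mathcal E),\qquad\mathcal E:=k^{-1/4}+H/\sqrt k+\Delta^{1/2}.
$$
By (\ref{w}), we conclude that $\Psi\le|F(p_0,q_0)|+c\,(1+|y|)\,\mathcal E$. This is also true when $D_+=0$.

The last two terms of $\mathcal E$ have $L^6$-norm $O(k^{-1/2})$. H\"older's inequality and (\ref{y3}) therefore give
\begin{equation}\label{step2}
\|\Psi\|_2\le\|F(p_0,q_0)\|_2+O(k^{-1/4}).
\end{equation}

\paragraph{Step 3: a weighted Cram\'er--Rao bound.}
Put $\omega:=e^{-p_0^2-q_0^2}$, $s:=\beta q_0$ and $\psi:=\kappa-\omega\ge\kappa-1>0$. Completing the square and using $a^2\ge a\xi-\xi^2/4$, we find
$$
\kappa y^2-F(p_0,q_0)^2=\psi\left(y-\frac{\omega s}\psi\right)^2-\frac{\kappa\omega s^2}\psi
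\ge\xi\left(\psi y-\omega s-\frac{\psi\xi}4\right)-\frac{\kappa\omega s^2}\psi .
$$
By (\ref{ibp}), the $\EE_k$-expectation of the right side is
\begin{equation}\label{three}
\EE_k\left[\psi\left(1-\frac{\partial\xi}4\right)-\frac{\kappa\omega s^2}\psi\right]+\EE_k\left[\left(y-\frac\xi4\right)\partial\psi-\partial(\omega s)\right].
\end{equation}

As functions of $(p_0,q_0)$, both $\psi$ and $\omega s$ have gradients bounded by $c/(1+|q_0|^{1/2})$. By (\ref{deriv}) and (\ref{rho}), it follows that $|\partial\psi|+|\partial(\omega s)|\le c\,H\mathcal E$. Lemma~\ref{lem-tilt} gives $\|H\mathcal E\|_2=O(k^{-1/4})$, so the second expectation in (\ref{three}) is $O(k^{-1/4})$.

In the first expectation, (\ref{deriv}) and $\beta^2\le2$ give
$$
1-\frac{\partial\xi}{4}\ge\frac12-\frac12\left|p_0^2-\frac{\beta^2}4\right| .
$$
The last term has $L^1$-norm $O(k^{-1/2})$ by (\ref{p0}). Hence
$$
\kappa\|y\|_2^2-\|F(p_0,q_0)\|_2^2\ge\EE_k[\Gamma(p_0,q_0)]-O(k^{-1/4}),\qquad\Gamma:=\frac\psi2-\frac{\kappa\omega s^2}\psi .
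$$
The function $\Gamma$ is Lipschitz on $\RR^2$, uniformly in $\beta$. Lemma~\ref{lem-scalar} says that $\Gamma(\beta/2,\cdot)\ge0$. By (\ref{p0}), we get $\EE_k[\Gamma(p_0,q_0)]\ge-O(k^{-1/2})$.

Together with (\ref{step2}) and $1/3\le\|y\|_2^2\le100$, this proves (\ref{goal}) and completes the proof of Theorem~\ref{theo-1}.\qed

\section{Log-concave variables}\label{sec-L}

\subsection{An extremal sequence}

Let $x$ have density proportional to $\exp(-n^{1/4}x)$ on $[1,\sqrt n]$. Put $s:=2n(1-x/\sqrt n)$ and $y:=s-1$. The pair $(x,y)$ is log-concave. As $n\to\infty$, we have $\EE(x)\to1$, $\alpha\to1$ and $\gamma\sim2n$.

Under the tilt by $x^{2k}$, the density of $s$ is proportional to
$$
\left(1-\frac s{2n}\right)^{2n-2}\exp\left(\frac{s}{2n^{1/4}}\right),\qquad0\le s\le2n-2\sqrt n .
$$
This function tends to $e^{-s}$ and is at most $e^{-s/2}$ for large $n$. So the tilted second moment of $y$ tends to $1$. For fixed $s$,
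$$
n^{-1}(y-\gamma/x)^2\to4\qquad\mbox{and}\qquad(1-\alpha/x^2)^{n-2}\to e^{-1}.
$$
Since $x\ge1$, the set $\{x^2<\alpha\}$ contributes $O(n^2(\alpha-1)^{n-2})=o(1)$ to the numerator of (\ref{ratio}), while $\EE(x^{2k})\ge1$. Fatou's lemma gives $\liminf C_n^L/n\ge4/e$.

\subsection{A two-dimensional moment inequality}

\begin{lem}\label{lem-plane}
There is a universal constant $K$ with the following property. If $(x,y)$ has a log-concave density and $\EE(x^2)=\EE(y^2)=1$, then for all $k$ larger than a universal constant,
$$
\EE\left[x^{2k}\,(1+K/|x|)^{-2}\right]\le4k^2\,(1+O(1/k))~\EE(x^{2k}y^2).
$$
\end{lem}

\begin{proof}
Let $f$ be the density of $V=(x,y)$. Integrating $f((a+a')/2)\ge\sqrt{f(a)f(a')}$ over $a\in\RR^2$ gives $\sqrt{\sup f}\int\sqrt f\le4$. Hence $\PP(f(V)<\epsilon\sup f)\le4\sqrt\epsilon$.

Choose universal $K$ and $\epsilon$ with $K^{-2}+4\sqrt\epsilon<c_0$. By (\ref{above}) and Chebyshev's inequality, some point $o=(x_0,y_0)$ satisfies
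$$
|x_0|\le K,\qquad|y_0|\ge1,\qquad f(o)\ge\epsilon\sup f .
$$
Replacing $y$ by $y/y_0$ only strengthens the desired inequality, and the normalization of $y$ is not used again. We therefore assume $y_0=1$.

Log-concavity gives $f((1-s)a+so)\ge\epsilon^sf(a)$ for $0\le s<1$. By a change of variables, every $\Phi\ge0$ satisfies
$$
\EE\,\Phi((1-s)V+so)\le(1-s)^{-2}\epsilon^{-s}~\EE\,\Phi(V).
$$
Suppose that $\Phi$ is $C^1$ and has polynomial growth together with its gradient. Differentiating at $s=0$, where equality holds, gives
\begin{equation}\label{contract}
\EE(\Da\Phi)\le(2-\log\epsilon)\,\EE(\Phi),\qquad\Da:=(x_0-x)\,\partial_x+(1-y)\,\partial_y .
\end{equation}

We apply this to
$$
\Phi:=x^{2k}\,b\,(y+b)^2\qquad\mbox{with}\qquad b:=\frac1{2k}~\frac{|x|}{|x|+K}.
$$
We have $b\le1/(2k)$, $|\Da b|\le1/(2k)$ and $2kb\,|x_0-x|\le|x|$. Therefore
\begin{align*}
x^{-2k}\,\Da\Phi&=\left(2kb\,\frac{x_0-x}x+\Da b\right)(y+b)^2+2b\,(y+b)(1-y+\Da b)\\
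&\ge-(y+b)^2+2b\,(y+b)-\frac ck\,(y^2+b^2)~=~b^2-y^2-\frac ck\,(y^2+b^2).
\end{align*}
Since also $\Phi\le x^{2k}(y^2+b^2)/k$, inequality (\ref{contract}) gives $(1-c/k)\,\EE(x^{2k}b^2)\le(1+c/k)\,\EE(x^{2k}y^2)$. This is the assertion.
\end{proof}

\subsection{A matching upper bound}

Let $\theta$ be a standard Gaussian vector of $\RR^r$, independent of $X$. We apply Lemma~\ref{lem-plane} to the normalized pair $(\langle X,\theta\rangle,y)$ for each value of $\theta$, and then average over $\theta$.

For fixed $X$, we have $\EE_\theta\langle X,\theta\rangle^{2k}=(2k-1)!!\,|X|^{2k}$. Splitting $\theta$ into its components along $X$ and orthogonal to $X$ gives
$$
\frac{\EE_\theta\left[\langle X,\theta\rangle^{2k-2}\,\theta'P\theta\right]}{\EE_\theta\langle X,\theta\rangle^{2k}}\le\vartheta^2:=\frac{X'PX}{|X|^4}+\frac T{(2k-1)|X|^2}.
$$
The function $s\mapsto(1+K\sqrt s)^{-2}$ is convex and decreasing. Jensen's inequality, for the law of $\theta$ weighted by $\langle X,\theta\rangle^{2k}$, thus yields
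\begin{equation}\label{lift}
v'Pv~\EE_k\left[(1+K\vartheta)^{-2}\right]\le4k^2\,(1+O(1/k))\,\|y\|_2^2 .
\end{equation}

On the event $\{|X|^2\ge T,\ D_+\ne0\}$, the definition of $\eta$ gives
$$
\frac{\sqrt{X'PX}}{|X|^2}\le\sqrt{z'Pz}+\frac{\sqrt T\,\eta}{|X|}\le\sqrt u+\eta .
$$
So $\vartheta\le\sqrt u+\eta+k^{-1/2}$ there. By (\ref{crude}), (\ref{w}) and $u(1-u)^{(k-1)/2}=O(1/k)$, we get $R\vartheta=O(1/k)$. On this event, therefore,
$$
R^2\le\frac{1+O(k^{-1/2})}{ek}~(1+K\vartheta)^{-2}.
$$
The event $\{|X|^2<T\}$ contributes at most $T^k\,v'Pv\le c\,\EE(|X|^{2k}y^2)$ to $v'Pv~\EE(|X|^{2k}R^2)$, by Lemma~\ref{lem-neg}. With (\ref{lift}), this shows that
$$
v'Pv~\|R\|_2^2\le\left(\frac{4k}e+O(\sqrt k)\right)\|y\|_2^2 .
$$
By (\ref{crude}) and Minkowski's inequality, $\|\Psi\|_2^2$ obeys a bound of the same form. Adding the estimate for $D_-$ from Lemma~\ref{lem-neg} proves (\ref{up-L}), and with it $C_n^L/n\to4/e$.\qed

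\section{More general Wishart matrices}\label{sec-W}

In this section $P:=\EE(Y)$ and $D:=Y-P$.

\subsection{Moments of order three}

Only $n=3$ needs a proof in Theorem~\ref{theo-3}(i). Let $m_i$ be the means and $\Sigma$ the common covariance. Put $A:=\sum_im_im_i'$ and $S:=N\Sigma$, so that $P=A+S$ and $A$ has rank at most $N$. For symmetric $Q$, Isserlis' formula gives
$$
N\,\EE(DQD)=\tr(QS)\,P+\tr(QA)\,S+PQP-AQA .
$$
We also have $\EE(Y^3)-\EE(D^3)=P^3+P\,\EE(D^2)+\EE(D^2)P+\EE(DPD)$. Fix $v$, and write $p:=Pv$ and $s:=Sv$, so that $Av=p-s$. Substitution gives
\begin{align*}
\Lambda:=N\,v'\left[\EE(Y^3)-\EE(D^3)\right]v
={}&N\,p'Ap+(N+4)\,p'Sp+2\tr(S)\,|p|^2+2\tr(A)\,p'Sv\\
&+4\,p'As-2\,p'SAv-s'Ps\\
&+\tr(PS)\,(v'Sv+v'Av)+\left[\tr(SA)+\tr(A^2)\right]v'Sv .
\end{align*}

For positive semi-definite $B$ and $Q$, we have $BQB\le\tr(BQ)\,B$. Hence
$$
\tr(PS)\,v'Sv\ge s'Ps,\qquad\tr(PS)\,v'Av\ge v'ASAv,\qquad\tr(SA)\,v'Sv\ge s'As .
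$$
Insert these bounds and discard the non negative terms $(p-Av)'S(p-Av)$, $(p+s)'A(p+s)$ and $(N-1)\,p'Ap$. This leaves
$$
\Lambda\ge\left[(N+3)\,p'Sp+2\tr(A)\,p'Sv\right]+\left[2\tr(S)\,|p|^2+2\,p'As\right]+\tr(A^2)\,v'Sv .
$$

Let $a_1\ge\dots\ge a_N\ge0$ be the non zero eigenvalues of $A$, padded with zeros. The first bracket is at least $-\tr(A)^2\,v'Sv/(N+3)$. The second is at least $-a_1^2\,v'Sv/2$, because $|s|^2\le\tr(S)\,v'Sv$. Finally, Cauchy--Schwarz gives
$$
\tr(A)^2\le(N+1)\left(\frac{a_1^2}2+\sum_{2\le i\le N}a_i^2\right)=(N+1)\left(\tr(A^2)-\frac{a_1^2}2\right).
$$
Thus $\Lambda\ge0$, which proves (i).\qed

\subsection{Non central matrices at higher orders}

Both remaining examples have the form $Y=GG'$. We let $N\to\infty$ with all other parameters fixed. We write $A\simeq B$ when the operator norm of $A-B$ tends to zero in every $L^p$ with $p<\infty$. This relation is preserved under multiplication by matrices whose norms are bounded in every such $L^p$.

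Let $\zeta$ and $\bar\zeta$ be centered Gaussian vectors of $\RR^N$ with covariance $I/N$. Let $Z$ be an $(N^3\times N)$-matrix of independent centered normal entries with variance $N^{-3}$. These three objects are independent. Let $e\in\RR^N$ be a deterministic unit vector. Second moment computations and (\ref{CW}) give
$$
|\zeta|^2\simeq|\bar\zeta|^2\simeq1,\qquad\langle\zeta,e\rangle\simeq0,\qquad Z'Z\simeq I,\qquad\EE(ZZ')=N^{-2}I\simeq0 .
$$
For instance, $\EE\tr[(Z'Z-I)^2]=(N^2+N)/N^3$.

To prove (ii), fix $L\ge1$ and put $a:=\zeta+e$ and $b:=\zeta-e$. Define the block matrices
$$
G:=\begin{pmatrix}a'\\Lb'\\I\\Z\end{pmatrix},\qquad
B:=\begin{pmatrix}0&0&\zeta'&a'\\0&0&L\zeta'&Lb'\\\zeta&L\zeta&0&I\\a&Lb&I&I\end{pmatrix},\qquad
J:=\operatorname{diag}(1,1,I,Z).
$$
The columns of $G$ are independent Gaussian vectors with a common covariance, so $Y$ is a non central Wishart matrix. Let $v$ be the first coordinate vector.

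We have $G'G=aa'+L^2bb'+I+Z'Z$, with $|a|^2\simeq2$ and $\langle a,b\rangle\simeq0$. Hence $G'Ga\simeq4a$, and
$$
v'\EE(Y^n)v=\EE\left[a'(G'G)^{n-1}a\right]\longrightarrow2\cdot4^{n-1}.
$$
This limit does not depend on $L$.

Subtracting the mean block by block gives $D\simeq JBJ'$. Since $J'J\simeq I$, we obtain $v'D^nv\simeq(B^n)_{11}$. Expand this entry over closed paths of length $n$ on the block indices $\{1,2,3,4\}$. Each non zero term is a power of $L$ times a product of inner products among $\zeta$, $a$ and $b$. These inner products converge to $0$, $1$ or $2$, so every term has a non negative limit.

For even $n\ge4$, the path $1,3,2,3,\ldots,2,3,1$ contributes $L^{n-2}$ in the limit. For odd $n\ge5$, the path $1,4,3,2,3,\ldots,2,3,1$ contributes $L^{n-3}$. In both cases
$$
\lim_{N\to\infty}v'\EE(D^n)v\ge L^2 .
$$
Choosing $L^2>2\cdot4^{n-1}C$ and then $N$ large proves (ii).\qed

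\subsection{Sums of two central matrices}

Fix $0<\delta\le1$. The matrix
$$
Q:=\begin{pmatrix}2&\delta\\\delta&\delta^2\end{pmatrix}
$$
has smallest eigenvalue $\lambda\in[0,\delta^2]$, with eigenvector $u=(u_1,u_2)':=\delta\,(\delta,\lambda-2)'$. Note that $u_1=\delta^2$ and $|u|^2\le5\delta^2$. This time we take
$$
G:=\begin{pmatrix}u_1\zeta'&u_2\bar\zeta'\\\zeta'&\delta\bar\zeta'\\Z&0\end{pmatrix},\qquad
B:=\begin{pmatrix}0&0&u_1\zeta'\\0&0&\zeta'\\u_1\zeta&\zeta&I\end{pmatrix},\qquad
J:=\operatorname{diag}(1,1,Z).
$$
The two column blocks of $G$ exhibit $Y$ as a sum of two independent central Wishart matrices.

Let $a'$ be the first row of $G$, and let $v$ again be the first coordinate vector. The relation $Qu=\lambda u$ gives $G'Ga\simeq(|u|^2+\lambda)\,a$. Hence
$$
v'\EE(Y^n)v\longrightarrow|u|^2\,(|u|^2+\lambda)^{n-1}\le(6\delta^2)^n .
$$
As before, $D\simeq JBJ'$, and every path in the expansion of $(B^n)_{11}$ has a non negative limit. The path $1,3,3,\ldots,3,1$ contributes $u_1^2=\delta^4$. The limit of $v'\EE(D^n)v\,/\,v'\EE(Y^n)v$ is therefore at least $6^{-n}\delta^{4-2n}$. For $n\ge3$ this is unbounded as $\delta\to0$, which proves (iii).\qed

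\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem-scalar}}

Put $a:=\beta^2/2\in[0,1]$. Since $(\kappa-\omega)/\sqrt{\kappa\omega}=2\sinh(\frac12\log(\kappa/\omega))$, the assertion is equivalent to
$$
\operatorname{arsinh}(\sqrt a\,|q|)-\frac{q^2}2-\frac a4\le\frac12\log\kappa .
$$
Let $s>0$ satisfy $s^2=(\sqrt5-1)/2$, so that $\sqrt{1+s^2}=1/s$. The function $\operatorname{arsinh}$ is concave on $[0,\infty)$ and has slope $s$ at the point $s$. The left side is therefore at most
$$
\operatorname{arsinh}(s)-s^2+s\sqrt a\,|q|-\frac{q^2}2-\frac a4\le\operatorname{arsinh}(s)-s^2+a\left(\frac{s^2}2-\frac14\right).
$$
Since $s^2>1/2$, this bound is largest at $a=1$. Its value there is $\frac12\log\kappa$, because
$$
e^{2\operatorname{arsinh}(s)}=(s+1/s)^2=2+\sqrt5\qquad\mbox{and}\qquad s^2+\frac12=\frac{\sqrt5}2 .
$$
\qed

\subsection*{Proof of the last assertion of Theorem~\ref{theo-2}}

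The upper bound is (\ref{up-L}). For the lower bound, put $L:=\sqrt n$, and let $(x,y)$ have density proportional to $e^{-|x-y|}$ on the rhombus $\{|x|/L+|y|\le1\}$. This law is log-concave and origin-symmetric. On the rhombus, its density lies between two universal multiples of $e^{-|x|}$. Dominated convergence gives $\gamma\to1/3$ and $\alpha\to7/3$.

Write $|x|=L(1-s)$, so that $|y|\le s$. For large $n$,
$$
\EE(x^{2k}y^2)\le c\,L^{2n-1}e^{-L}\int_0^1(1-s)^{2n-2}e^{Ls}s^3\,ds\le c\,L^{2n-1}e^{-L}n^{-4}.
$$
The event $\{s\le1/n\}$ has probability at least $Le^{-L}n^{-2}/c$. On this event, and for large $n$, we have $|xy|\le n^{-1/2}$ and $x^2-\alpha\ge n-5$. It thus contributes at least $L^{2n-3}e^{-L}n^{-2}/c$ to the numerator of (\ref{ratio}). The integrand can be negative only on $\{x^2<\alpha\}$, whose contribution is $O(3^n)$ and hence negligible. Consequently $\Ra_n(x,y)\ge n^2/(cL^2)=n/c$ for large $n$.\qed

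\end{document}
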